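# The Minimax Data Requirement of Active Feature Acquisition From Incomplete Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Acquisition policies are often learned from records that lack some of the features the policy may later request. Rezvan et al. (2026) studied this problem with $K$-valued features, budget $b$, and entries missing independently with probability $p$. Their data requirement for generative restoration grows as $(K/(1-p))^b$. We show that this base can be lowered to $(K-p)/(1-p)$ under the same assumptions. The improvement comes from *signed restoration*, a Bellman recursion in which every training instance contributes to every state, possibly with a negative weight. For small target regret and at least $2b$ features, we determine the minimax data requirement up to universal constants, jointly in all parameters. We also prove that tabular generative restoration cannot attain the smaller base, so its data requirement is exponentially larger than necessary.

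## 1 Introduction

A diagnostic policy decides which test to order next from the results seen so far. Active Feature Acquisition (AFA) is the problem of learning such a policy under a budget. The records available for learning rarely contain every test, and few of them cover an entire acquisition route.

Rezvan et al. (2026) formalized this as AFA with Incomplete Training Data (AFA-ITD). Their main theorem pays two exponential factors. A policy can reach $K^b$ final states, and a route is available in only a fraction $(1-p)^b$ of the training instances. It is natural to expect the two factors to multiply.

We show that a learner can pay less than their product. An instance that misses part of a route still carries information about sums over the states on that route, and these sums remove an exponentially large share of the estimation error. This paper makes three contributions.

- We introduce signed restoration and bound its data requirement for every accuracy and confidence (Theorem 1). Up to a constant, the bound is at most $K^{-1}(1-p/K)^{b-1}$ times the previous one. The method does not need to know $p$.
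- We determine the minimax data requirement up to universal constants for small target regret (Theorem 2). The base $(K-p)/(1-p)$ is already optimal at regret of order $1/\sqrt{b\log K}$.
- We prove that tabular generative restoration does require the base $K/(1-p)$ (Proposition 1).

## 2 Related Work

This section describes the closest guarantees and the origins of our tools.

**Data Requirements in AFA.** Greiner et al. (2002) gave PAC guarantees for learning active classifiers with a bounded number of tests. Janisch et al. (2020) investigated training from incomplete records empirically. Von Kleist et al. (2023) developed inverse probability weighting (IPW) and doubly robust estimators for evaluating a given policy, and Kobayashi et al. (2026) studied evaluation with tabular foundation models. The closest result to ours is Theorem 1 of Rezvan et al. (2026), restated in Section 3. Their lower bound concerns only filtering, which discards every incomplete instance. We know of no earlier minimax rate for AFA-ITD.

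**Estimation from Incomplete Data.** For a single feature, our weight is the augmented IPW weight of Robins et al. (1994) with a uniform working model. Nesting such weights along a trajectory resembles doubly robust policy evaluation (Jiang and Li, 2016). Berrett (2024) characterized efficient estimation of one linear functional through ANOVA decompositions, and our estimator has the form of his solution for product distributions. Our contribution is a finite-sample analysis that is uniform over adaptive policies and allows arbitrarily dependent features.

**Population Recovery.** Signed inverses of the erasure channel are central to lossy population recovery (Dvir et al., 2012; Moitra and Saks, 2013; Polyanskiy et al., 2017). That literature controls the error in each individual probability. Regret depends on errors summed over an adaptively chosen partition.

## 3 Problem Formulation

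We adopt the model of Rezvan et al. (2026) and add the minimax quantity that we study.

### 3.1 Acquisition Under a Hard Budget

An instance is a pair $(x,y)$ with $x=(x_1,\dots,x_d)$. A state $s=(z_S,S)$ records the values $z_S$ of the acquired features $S\subseteq[d]$. Its *depth* is $|S|$, and $s_0$ is the empty state. At $s$, a policy either stops and incurs the loss $\ell(f(s),y)$, or acquires a feature in
$$\mathcal A_b(S)=\Big\{a\notin S:\ c_a+\sum_{i\in S}c_i\le b\Big\}.$$
Observing $x_a=v$ leads to the state $s_{a,v}$. We write $\mathcal L(\pi)$ for the expected loss of a policy and $\operatorname{Reg}(\pi)=\mathcal L(\pi)-\mathcal L(\pi^*)$, where $\pi^*$ is a deterministic optimal policy.

### 3.2 Incomplete Training Data

A mask $m\in\{0,1\}^d$ hides feature $a$ of a training instance when $m_a=1$. The available set is $\bar M=\{a:m_a=0\}$. Training labels are observed, and no feature is missing at evaluation.

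**Assumption 1.** Each feature takes at most $K\ge2$ values, all costs satisfy $c_a\ge1$, and $b\in\{1,\dots,d\}$. The predictor $f$ is fixed in advance and $\ell\in[0,\ell_{\max}]$. The $n$ training instances are i.i.d. The mask entries are independent of the instances and of each other, and each equals one with probability $p<1$.

*Tabular generative restoration* estimates the stopping value of $s$ from the instances that have $S$ available and match $z_S$. It estimates the law of $x_a$ given $s$ from those that also have $a$ available, and then solves the Bellman recursion. Under Assumption 1, Rezvan et al. (2026, Theorem 1) prove that the resulting policy $\pi^{\rm restore}$ has regret at most $\varepsilon$ with probability at least $1-\delta$ if
$$n\ge C\,\frac{\ell_{\max}^2K^b}{\varepsilon^2(1-p)^b}\Big(b\log(Kd)+K+\log\frac2\delta\Big).\tag{1}$$
Their bound for filtering is larger, with $(1-p)^d$ in place of $(1-p)^b$.

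Let $n^*(\varepsilon,\delta)$ be the smallest $n$ for which some learner achieves this guarantee on every problem satisfying Assumption 1 with given $d,b,K,p,\ell_{\max}$. The learner may be randomized and may know everything except the law of $(x,y)$. Throughout, $c$ and $C$ denote positive universal constants that may change between occurrences.

## 4 Theoretical Analysis

We first explain the smaller base on an estimation problem without decisions. We then turn the estimator into a Bellman recursion and state its guarantees. Appendix A contains the proofs.

### 4.1 What an Incomplete Instance Says About a State

By adding symbols of probability zero, we may take every alphabet to be $[K]$. States containing an added symbol are assigned loss zero. For a training instance and a number $w>0$, define
$$\phi_a(v)=\frac1K+w(1-m_a)\Big(\mathbf 1\{x_a=v\}-\frac1K\Big),\qquad \Phi_s=\prod_{a\in S}\phi_a(z_a).\tag{2}$$
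A missing feature is spread uniformly over its alphabet, and an available feature compensates with negative weights on the values it did not take. If $w=1/(1-p)$, then $\Phi_s$ is an unbiased estimate of $\mathbf 1\{x_S=z_S\}$.

**Example 1 (The Histogram Problem).** Suppose that we want the joint distribution of $t$ fixed features. The IPW weights $(1-m_a)\mathbf 1\{x_a=v\}/(1-p)$ have an expected sum of squares of $1/(1-p)$. With $w=1/(1-p)$, the signed weights have
$$\mathbb E\sum_v\phi_a(v)^2=\frac{K-p}{K(1-p)}.$$
These quantities do not depend on $x$, so they multiply across features even when the features are dependent. Cauchy–Schwarz over the $K^t$ cells bounds the expected $\ell_1$ error by $n^{-1/2}(K/(1-p))^{t/2}$ for IPW, and by $n^{-1/2}((K-p)/(1-p))^{t/2}$ for the signed weights.

### 4.2 Signed Restoration

Signed weights do not define conditional probabilities, so we run the recursion on unnormalized values.

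**Definition 1 (Signed Restoration).** Let $\hat\rho$ be the fraction of available entries in the first half of the data. Set $w=1/\hat\rho$, or $w=1$ if $\hat\rho=0$. With $\widehat{\mathbb E}$ denoting the average over the second half, compute
$$\widetilde V(s)=\max\Big\{-\widehat{\mathbb E}\big[\Phi_s\,\ell(f(s),y)\big],\ \max_{a\in\mathcal A_b(S)}\sum_{v\in[K]}\widetilde V(s_{a,v})\Big\}.$$
The policy $\pi^{\rm signed}$ takes a maximizing action at every state.

Like tabular restoration, this is a single dynamic program over the feasible states.

### 4.3 Data Requirements and Their Optimality

Define
$$h=\begin{cases}\min\{b,\lfloor 1/(1-p)\rfloor\},&K=2,\\ 1,&K\ge3,\end{cases}\qquad H=h\log\frac{ed}{h},\qquad \tau=1+p\big(4(1-1/K)^2-1\big).$$
Thus $H=\log(ed)$ unless the features are binary and $p\ge1/2$. We always have $H\le 2b\log(Kd)$ and $\tau\le\min\{4,K-p\}$, with $\tau=1$ for binary features.

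**Theorem 1 (Data requirement of signed restoration).** *Under Assumption 1, let $0<\varepsilon\le\ell_{\max}$ and $0<\delta<1$. Then $\operatorname{Reg}(\pi^{\rm signed})\le\varepsilon$ with probability at least $1-\delta$ if*
$$n\ge C\,\frac{\ell_{\max}^2}{\varepsilon^2(1-p)^b}\Big((K-p)^{b-1}H+\tau^{b-1}\log\frac2\delta\Big).$$

This improves on (1) by a factor of at least $cK(K/(K-p))^{b-1}$ for all parameter values. For binary features and $p=0.6$, the setting of the controlled study of Rezvan et al. (2026), the base falls from $5$ to $3.5$. The next theorem shows that no learner has a smaller base when the target regret is small.

**Theorem 2 (Minimax data requirement).** *There are universal constants $c_0,\delta_0>0$ such that the following hold whenever $d\ge2b$ and $\delta\le\delta_0$.*

*(i) If $\varepsilon\le c_0\ell_{\max}K^{-b}$, then, up to universal constant factors,*
$$n^*(\varepsilon,\delta)\asymp\frac{\ell_{\max}^2}{\varepsilon^2(1-p)^b}\Big((K-p)^{b-1}H+\log\frac1\delta\Big).$$

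*(ii) If $\varepsilon\le\varepsilon_0:=c_0\ell_{\max}/\sqrt{b\log K}$, then*
$$n^*(\varepsilon,\delta)\ge c\,\frac{\ell_{\max}^2}{\varepsilon^2(1-p)^b}\Big((K-p)^{b-1}\min\Big\{H,\log\frac{2\varepsilon_0}{\varepsilon}\Big\}+\log\frac1\delta\Big).$$

Signed restoration itself attains (i) when $K=2$. For $K\ge3$ it does so whenever $\log(1/\delta)\le((K-p)/\tau)^{b-1}H$, which allows $\delta$ to be doubly exponentially small in $b$. For smaller $\delta$, our proof adds a selection step that enumerates policies and is not computationally efficient.

One may ask whether tabular restoration already has the smaller base and (1) is merely loose. It does not.

**Proposition 1 (Tabular restoration requires the larger base).** *Let $d\ge b+1$ and $n\ge CK^{b-1}b\log K/(1-p)^b$. There is a problem satisfying Assumption 1, with zero-one loss and a Bayes predictor, on which*
$$\operatorname{Reg}(\pi^{\rm restore})\ge\frac1{32}\sqrt{\frac{K^{b-1}}{n(1-p)^b}}$$
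*with probability at least $10^{-5}$, for any fallback estimates and any tie-breaking rule.*

For small $\varepsilon$ and a small fixed $\delta$, tabular restoration therefore needs at least $c(K/(K-p))^{b-1}/H$ times as much data as signed restoration in the worst case.

## 5 Conclusion

We have shown that (i) missingness effectively reduces the branching factor of an acquisition tree from $K$ to $K-p$, partly offsetting the factor $(1-p)^{-b}$; (ii) a Bellman recursion with signed weights realizes this saving, and the saving is optimal for small target regret; and (iii) tabular generative restoration does not realize it.

Our lower bounds do not cover $\varepsilon>\varepsilon_0$. Between the two thresholds of Theorem 2, they may differ from Theorem 1 by a factor of order $H$ at fixed confidence. The exact rate in these ranges remains open, as does the empirical value of signed weights under function approximation.

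## A Proofs

We rescale so that $\ell_{\max}=1$ and write
$$\rho=1-p,\qquad \beta=2(1-1/K),\qquad \kappa=\frac{K-p}{\rho}=1+\frac{K-1}\rho,\qquad \nu=\frac\tau\rho=1+\frac{\beta^2p}{\rho},$$
$$\Gamma_t=\kappa^t\nu^{b-t},\qquad D=(K-p)^{b-1}H,\qquad \Lambda=\log(2/\delta).$$
For $K=2$ we have $\nu/\kappa=1/(1+\rho)$. For $K\ge3$ we have $\nu/\kappa\le\beta^2/(K-1)\le8/9$. In particular, $\Gamma_t$ increases with $t$. In the upper bounds, $n$ denotes the size of each half of the data, which affects only $C$.

We use the following standard results. See Boucheron et al. (2013) for the first and third.

**Bernstein bound.** Let $Z$ be a sum of independent centered variables bounded in absolute value by $B$, with total variance at most $v$. Then $P(|Z|>\sqrt{2vt}+Bt/3)\le2e^{-t}$. The maximum of $k$ such sums, with any dependence between them, has expectation at most $\sqrt{2v\log k}+(B/3)\log k$.

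**Bousquet bound** (Bousquet, 2002). For a finite class of functions with $|F|\le B$ and $\operatorname{Var}F\le\sigma^2$, let $W=\max_F|(\widehat{\mathbb E}-\mathbb E)F|$. With probability at least $1-e^{-t}$,
$$W\le\mathbb EW+\sqrt{2t(\sigma^2+4B\,\mathbb EW)/n}+2Bt/(3n).$$
By the AM–GM inequality, for every $\alpha\in(0,1]$ this implies
$$W\le(1+\alpha)\mathbb EW+\sigma\sqrt{2t/n}+3Bt/(\alpha n).\tag{3}$$

**Sudakov bound.** If $(Z_1,\dots,Z_k)$ is centered Gaussian and $\mathbb E(Z_i-Z_j)^2\ge a$ for all $i\ne j$, then $\mathbb E\max_iZ_i\ge c\sqrt{a\log k}$.

### A.1 Proof of Theorem 1

The argument has four steps.

1. We show that $w$ is close to $1/\rho$.
2. We bound the moments of the signed estimates using one auxiliary probability measure.
3. We propagate the errors up the tree in blocks of $h$ levels.
4. We convert the error at the root into regret.

#### A.1.1 Estimate the Missingness Rate

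Let $\eta=\varepsilon/(100b)$. By the Bernstein bound, with probability at least $1-\delta/2$,
$$\Big|\frac{\hat\rho}\rho-1\Big|\le C\sqrt{\frac{p\Lambda}{nd\rho}}+\frac{C\Lambda}{nd\rho}\le\frac\eta2.$$
The last inequality uses $d\ge b$, $bp/\rho\le(1+p/\rho)^b=\rho^{-b}$, and $n\ge C\rho^{-b}\Lambda/\varepsilon^2$.

On this event, $\gamma=w\rho$ satisfies $|\gamma-1|\le\eta$. We condition on such a first half and set $\lambda=1+2\eta$. Then $\lambda^{2b}\le2$ and $\lambda^b-1\le\varepsilon/40$.

#### A.1.2 Bound the Moments of the Signed Estimates

For a deterministic policy $\pi$ started at $s$, let
$$F_{s,\pi}=\sum_u\Phi_u\,\ell(f(u),y),$$
where $u$ ranges over the states at which it stops. Put $F_\pi=F_{s_0,\pi}$. By backward induction, $\pi^{\rm signed}$ minimizes $\widehat{\mathbb E}F_\pi$. Below, we identify a state with the set of points in $[K]^d$ that match it.

**Lemma 1.** *Every deterministic policy satisfies $|\mathbb EF_\pi-\mathcal L(\pi)|\le\lambda^b-1$. Moreover, there is a probability measure $\mu$ on $[K]^d$ with full support such that, for every feasible state $s$ of depth $t$ and every $\pi$,*
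$$\mathbb EF_{s,\pi}^2\le2\mu(s)^2\,\Gamma_t,\qquad |F_{s,\pi}|\le4\mu(s)\,\Gamma_t.$$

*Proof.* Fix $(x,y)$, so that only the mask is random. Factor $F_{s,\pi}=\Phi_sG$, where $G$ is the same sum with the weights of the features in $S$ omitted. The two factors depend on disjoint mask entries and are therefore independent.

**The continuation.** If $\pi$ stops at $s$, then $G=\ell(f(s),y)\in[0,1]$. Otherwise it acquires some $a$. Let $G_v$ be the continuation at $s_{a,v}$, let $\bar G=K^{-1}\sum_vG_v$, and let $\Delta=G_{x_a}-\bar G$. None of these depends on $m_a$, and
$$G=\bar G+w(1-m_a)\Delta=\big[G_{x_a}+(\gamma-1)\Delta\big]+\big(w(1-m_a)-\gamma\big)\Delta.\tag{4}$$
In any seminorm, $\|\Delta\|\le\beta\max_v\|G_v\|$. The variable $w(1-m_a)-\gamma$ is centered with variance $\gamma^2p/\rho$, so the two terms on the right of (4) are orthogonal. Hence
$$\mathbb EG^2\le(\lambda^2+\gamma^2\beta^2p/\rho)\max_v\mathbb EG_v^2\le\lambda^2\nu\max_v\mathbb EG_v^2.$$
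Also, $G$ equals either $\bar G$ or $G_{x_a}+(w-1)\Delta$. Since $|w-1|\le(p+\eta)/\rho$, $1\le\beta\le2$, and $\nu\ge1/\rho$, we get $|G|\le\lambda\nu\max_v|G_v|$. At most $b-t$ acquisitions remain, so
$$\mathbb EG^2\le(\lambda^2\nu)^{b-t},\qquad |G|\le(\lambda\nu)^{b-t}.\tag{5}$$

**The bias.** Equation (4) gives $\mathbb EG=\mathbb EG_{x_a}+(\gamma-1)\mathbb E\Delta$. With at most $k$ acquisitions remaining, induction shows that $|\mathbb EG|\le\lambda^k$, and that $\mathbb EG$ is within $\lambda^k-1$ of the loss obtained by continuing $\pi$ on $x$. The induction step for the second claim is $\lambda^{k-1}-1+2\eta\lambda^{k-1}=\lambda^k-1$. Taking $s=s_0$ and averaging over $(x,y)$ proves the bias bound.

**The prefix.** From (2), we have $|\phi_a(v)|\le(1+w(K-1))/K\le\lambda\kappa/K$ and
$$\sum_v\mathbb E\phi_a(v)^2=\frac{\kappa'}K,\qquad \kappa':=1+\frac{\gamma^2(K-1)}\rho\le\lambda^2\kappa.$$
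Thus $q_{a,x}(v)=(K/\kappa')\,\mathbb E\phi_a(v)^2$ is a probability vector. Let $Q$ be the average of the product measure $\bigotimes_aq_{a,x}$ over the law of $x$, and let $U$ be uniform on $[K]^d$, so that $U(s)=K^{-t}$. Multiplying by (5) and averaging over $(x,y)$ yields
$$\mathbb EF_{s,\pi}^2\le\lambda^{2b}U(s)Q(s)\Gamma_t,\qquad |F_{s,\pi}|\le\lambda^bU(s)\Gamma_t.$$
The measure $\mu=(U+Q)/2$ satisfies $U(s)Q(s)\le\mu(s)^2$ and $U(s)\le2\mu(s)$, which completes the proof. ∎

#### A.1.3 Propagate the Errors Through the Tree

Let
$$W(s)=\frac1{\mu(s)}\max_\pi\big|(\widehat{\mathbb E}-\mathbb E)F_{s,\pi}\big|.$$
Define $W(s,a)$ in the same way, restricted to policies whose first action is $a\in\mathcal A_b(S)\cup\{\text{stop}\}$.

**Lemma 2.** *For every fixed $w$ with $|w\rho-1|\le\eta$ and every $n\ge1$,*
$$\mathbb EW(s_0)\le C\sqrt{\frac{D}{n\rho^b}}+\frac{CD}{n\rho^b}.$$

*Proof.* Let $t_j=\max\{b-jh,0\}$. For $1\le j\le\lceil b/h\rceil$, block $j$ consists of the depths $t_j,\dots,t_{j-1}-1$. At these depths,
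$$\Gamma_t\le(\nu/\kappa)^{(j-1)h}\,\Gamma_{b-1}\le(8/9)^{j-1}\Gamma_{b-1}=:v_j.$$
To check this for $K=2$, note that a second block exists only if $h=\lfloor1/\rho\rfloor$, and then $(1+\rho)^h\ge1+\rho h\ge3/2$.

For $j\ge1$, let $M_j$ be the largest value of $\mathbb EW(s)$ over feasible states of depth $t_j$, or zero if there are none. Set $M_0=0$.

Fix a state $s$ of depth $t_j$. An *exit* is a pair $(u,a)$ in which $u$ is a feasible state in block $j$ that equals or extends $s$, the action $a$ is legal at $u$, and either $a=\text{stop}$ or $u$ has depth $t_{j-1}-1$. The states of the exits used by any one policy partition $s$. Their $\mu$-masses therefore sum to $\mu(s)$, and
$$W(s)\le\max_{\text{exits }(u,a)}W(u,a).$$
There are at most $(d+1)K^{h-1}\sum_{i<h}\binom di\le e^{3H}$ exits, because $h=1$ unless $K=2$.

If $a=\text{stop}$ or $j=1$, then $W(u,a)$ involves a single function, and Lemma 1 gives $\mathbb EW(u,a)\le\sqrt{2v_j/n}$. Otherwise,
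$$W(u,a)\le\sum_v\frac{\mu(u_{a,v})}{\mu(u)}W(u_{a,v}),$$
so $\mathbb EW(u,a)\le M_{j-1}$.

Apply (3) to each exit with $\sigma^2=2v_j$, $B=4v_j$, and $\alpha=j^{-2}$. A union bound over the exits, followed by integration of the tail, gives
$$M_j\le(1+j^{-2})M_{j-1}+C\sqrt{v_jH/n}+Cj^2v_jH/n.$$
The product $\prod_j(1+j^{-2})$ converges and $v_j$ decreases geometrically. Unrolling the recursion gives $\mathbb EW(s_0)\le C\sqrt{v_1H/n}+Cv_1H/n$. Finally, $v_1H=\tau D/\rho^b\le4D/\rho^b$. ∎

#### A.1.4 Bound the Regret

Apply (3) at $s_0$ with $\alpha=1$. With probability at least $1-\delta/2$,
$$W(s_0)\le2\,\mathbb EW(s_0)+C\sqrt{\Gamma_0\Lambda/n}+C\Gamma_0\Lambda/n.$$
Since $\Gamma_0\le4\tau^{b-1}/\rho^b$ and $\varepsilon\le1$, Lemma 2 and the assumed sample size make the right side at most $\varepsilon/4$. Empirical optimality and the bias bound then give
$$\operatorname{Reg}(\pi^{\rm signed})\le2W(s_0)+2(\lambda^b-1)\le\varepsilon.\qquad∎$$

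### A.2 Proof of Theorem 2

We first prove the upper bound in (i). We then construct a family of hard problems and obtain the lower bounds from three priors on it.

#### A.2.1 Sharpen the Dependence on the Confidence

Let $A=\rho^{-b}$, $\varepsilon\le K^{-b}$, and $n\ge CA(D+\Lambda)/\varepsilon^2$. The learner may use $w=1/\rho$, so $\mathbb EF_\pi=\mathcal L(\pi)$. Define the squared distances
$$\mathsf d(\pi,\pi')=\mathbb E(F_\pi-F_{\pi'})^2,\qquad \widehat{\mathsf d}(\pi,\pi')=\widehat{\mathbb E}(F_\pi-F_{\pi'})^2.$$
Using one half of the data, the learner scans all deterministic policies in increasing order of $\widehat{\mathbb E}F_\pi$. It adds a policy to a list if $\widehat{\mathsf d}>4A$ between that policy and every policy already listed. It then selects from the list by IPW on the other half.

**Separated sets are small.** Let $(Z_\pi)$ be centered Gaussian with the covariance of $(F_\pi)$. Letting the sample size tend to infinity in Lemma 2, the central limit theorem and Fatou's lemma give $\mathbb E\max_\pi|Z_\pi|\le C\sqrt{AD}$. If $\mathsf d(\pi,\pi')\ge2A$, then $\mathbb E(Z_\pi-Z_{\pi'})^2\ge2A-1\ge A$. By the Sudakov bound, any set of policies with pairwise $\mathsf d\ge2A$ has at most $e^{CD}$ elements.

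**Empirical distances are accurate.** There are at most $(d+1)^{2K^{b-1}}$ policy trees, and $(F_\pi-F_{\pi'})^2\le64\tau^{2b}A^2$ by Lemma 1. The Bernstein bound, AM–GM, and a union bound show that, with probability at least $1-\delta/3$, all pairs satisfy
$$|\widehat{\mathsf d}-\mathsf d|\le\frac{\mathsf d}2+\frac{C\tau^{2b}A^2(K^{b-1}H+\Lambda)}n\le\frac{\mathsf d}2+A.$$
For the last step, $\tau\le K-p$ gives $\tau^{2b}(K^{b-1}H+\Lambda)\le K^{2b}(D+\Lambda)\le(D+\Lambda)/\varepsilon^2$.

On this event, listed policies have pairwise $\mathsf d\ge2A$, so the list has at most $e^{CD}$ elements. When the scan reaches $\pi^*$, either it is listed or an earlier listed policy excludes it. Hence some listed $\pi'$ satisfies
$$\widehat{\mathbb E}F_{\pi'}\le\widehat{\mathbb E}F_{\pi^*},\qquad \mathsf d(\pi',\pi^*)\le10A.$$

**The list contains a good policy.** Apply (3) to the deterministic class $\{F_\pi-F_{\pi^*}:\mathsf d(\pi,\pi^*)\le10A\}$. Outside a further event of probability $\delta/3$,
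$$\operatorname{Reg}(\pi')\le4\,\mathbb EW(s_0)+C\sqrt{A\Lambda/n}+C\tau^bA\Lambda/n\le\varepsilon/2,$$
where we used $\tau^b\le1/\varepsilon$.

**Selection.** Let $\pi[x]$ be the set of features that $\pi$ acquires on $x$. The IPW estimate
$$\rho^{-|\pi[x]|}\,\mathbf 1\{\pi[x]\subseteq\bar M\}\,\ell\big(f(x_{\pi[x]},\pi[x]),y\big)$$
is observable and has mean $\mathcal L(\pi)$. Its value and its second moment are both at most $A$. By the Bernstein bound, its average over the independent half is within $\varepsilon/4$ of $\mathcal L(\pi)$ for every listed policy, with probability at least $1-\delta/3$. The listed policy with the smallest average therefore has regret at most $\varepsilon$.

#### A.2.2 Construct the Hard Problems

Give every feature unit cost and let $r=b-h$. The first $r$ features form a context $z\in[K]^r$, the others take values in $\{-1,1\}$, and $y\in\{-1,0,1\}$. Let $U$ now denote the uniform law of $(x,y)$.

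Choose distinct $h$-element sets $B_1,\dots,B_N$ of non-context features, and let $\chi_j=\prod_{a\in B_j}x_a$. Since $d\ge2b$, the number of sets to choose from is
$$N_{\max}=\binom{d-r}{h}\ge\Big(1+\frac d{2h}\Big)^h\ge e^{H/3}.$$
Here we used $(1+t/2)^3\ge4t$ for $t\ge2$.

The predictor outputs $\chi_j$ if the acquired set is exactly $[r]\cup B_j$, and $0$ otherwise. The loss is zero-one. For functions $g_1,\dots,g_N$ with $\sum_j|g_j(z)|\le1/2$ for all $z$, let $(x,y)$ have density
$$1+y\sum_{j=1}^Ng_j(z)\chi_j$$
with respect to $U$. Put $g_0=0$.

**Regret.** Let $J=J(x)$ equal $j$ if the policy finishes with $[r]\cup B_j$, and $0$ otherwise. At a final state with $J=j\ge1$, every other $B_k$ contains an unacquired uniform bit, so $\chi_j\chi_k$ has conditional mean zero. The accuracy is thus $(1+\mathbb E_Ug_J(z))/3$. A policy can first acquire $z$ and then choose the best $j$, so
$$\operatorname{Reg}(\pi)=\frac13\,\mathbb E_U\Big[\max_{0\le j\le N}g_j(z)-g_J(z)\Big].\tag{6}$$
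For a randomized policy, $\mathbb E_U$ also averages over its randomness.

**Likelihood.** Let $\mathbb E_0$ denote expectation over one masked instance when $g=0$. Relative to this law, a masked instance has density
$$R_g=1+\sum_jT_jg_j\ge\frac12,\qquad T_jg_j:=y\,\chi_j\,\mathbf 1\{B_j\subseteq\bar M\}\,\mathbb E_U\big[g_j(z)\mid z_{\bar M\cap[r]}\big].$$

**Coordinates adapted to the missingness.** Let $e_0=1,e_1,\dots,e_{K-1}$ be an orthonormal basis for the uniform law on $[K]$. Then $\sum_{i\ge1}e_i(v)^2=K-1$ for every $v$. For $k\in\{0,\dots,K-1\}^r$ with $|k|$ nonzero entries, set
$$\psi_k(z)=\kappa^{-r/2}\rho^{-|k|/2}\prod_{a=1}^re_{k_a}(z_a),\qquad g[\theta](z)=\langle\theta,\psi(z)\rangle\quad\text{for }\theta\in\mathbb R^{K^r}.$$
Each $\psi(z)$ is a unit vector, since $\|\psi(z)\|^2=\kappa^{-r}(1+(K-1)/\rho)^r=1$.

Conditioning on the available context features leaves $\psi_k$ unchanged if all its nonzero indices are available, which has probability $\rho^{|k|}$. Otherwise it sends $\psi_k$ to zero. By orthogonality,
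$$|T_jg[\theta]|\le\|\theta\|,\qquad \mathbb E_0T_jg[\theta]=0,\qquad \mathbb E_0(T_jg[\theta])^2\le I\|\theta\|^2,\quad\text{where }I:=\rho^h\kappa^{-r}.\tag{7}$$
The definition of $h$ ensures $(K-p)^{h-1}\le e$, so
$$\frac1I=\frac{(K-p)^{b-h}}{\rho^b}\ge\frac{(K-p)^{b-1}}{e\rho^b}.\tag{8}$$

#### A.2.3 Apply a Gaussian Prior

The next argument uses integration by parts, as in the van Trees inequality (Gill and Levit, 1995) and the score attack (Cai et al., 2023).

**Lemma 3.** *For sufficiently small universal $c_0$ and $\delta_0$, let $1\le N\le\min\{N_{\max},\varepsilon_0/\varepsilon\}$ and $L=\log(N+1)$. Then $n^*(\varepsilon,\delta_0)\ge cL/(I\varepsilon^2)$.*

*Proof.* Fix a learner and suppose that $n\le cL/(I\varepsilon^2)$. Draw $\theta_1,\dots,\theta_N$ with independent $\mathcal N(0,\sigma^2)$ coordinates. Let $G_j(z)=g[\theta_j](z)$ and $G_0=0$. For each $z$, the variables $G_1(z),\dots,G_N(z)$ are independent $\mathcal N(0,\sigma^2)$. Thus, for a universal $c_1>0$,
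$$\mathbb E\max_{0\le j\le N}G_j(z)\ge c_1\sigma\sqrt L,\qquad \mathbb E\max_jG_j(z)^2\le C\sigma^2L.$$
Choose $\sigma=12\varepsilon/(c_1\sqrt L)$.

To obtain a valid distribution, let $\bar\theta_j$ be the Euclidean projection of $\theta_j$ onto the closed convex set $\{\theta:\max_z|g[\theta](z)|\le1/(2N)\}$. Generate the data with $g_j=g[\bar\theta_j]$.

**The learner gains little.** Fix a test point $x$ with context $z$. Let $q_j(\theta)$ be the probability, given all the parameters, that the learned policy has $J(x)=j$. This is a polynomial in the bounded, projected parameters, so it is bounded and Lipschitz in $\theta$. Let $\partial_j$ differentiate with respect to $\theta_j$ in the direction $\psi(z)$. Gaussian integration by parts gives
$$\mathbb E[G_j(z)q_j(\theta)]=\sigma^2\,\mathbb E[\partial_jq_j(\theta)].$$
Projection is 1-Lipschitz, so $\dot\theta_j=\partial_j\bar\theta_j$ exists almost everywhere and has norm at most one. Differentiating the likelihood of the observations $o_1,\dots,o_n$ yields
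$$\partial_jq_j(\theta)=\mathbb E[\mathbf 1\{J=j\}Z_j\mid\theta],\qquad Z_j=\sum_{i=1}^n\frac{T_jg[\dot\theta_j](o_i)}{R_g(o_i)}.$$
Given $\theta$, (7) shows that the summands are independent, centered, bounded by $2$, and of variance at most $2I$. With $Z_0=0$, summing over $j$ and applying the Bernstein bound gives
$$\mathbb EG_J(z)=\sigma^2\,\mathbb EZ_J\le\sigma^2\,\mathbb E\max_{0\le j\le N}Z_j\le\sigma^2\big(2\sqrt{nIL}+L\big)\le\frac{144\,\varepsilon}{c_1^2}\big(2\sqrt c+\varepsilon\big).$$
This is at most $6\varepsilon$ when $c$ and $c_0$ are small.

**From expectation to probability.** Let $X=\frac13\mathbb E_U[\max_jG_j(z)-G_J(z)]$. We have shown that $\mathbb EX\ge2\varepsilon$, and Jensen's inequality gives $\mathbb EX^2\le C\varepsilon^2$. By the Paley–Zygmund inequality, $P(X>\varepsilon)\ge3\delta_0$ for a universal $\delta_0\le1/16$ that does not depend on $c_0$.

By (6), $X$ equals the regret whenever $\bar\theta_j=\theta_j$ for all $j$. Since $N\varepsilon\le\varepsilon_0$, this condition fails with probability at most
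$$2NK^r\exp\Big(-\frac1{8N^2\sigma^2}\Big)\le2NK^r\exp\Big(-\frac{c_1^2\,L\,b\log K}{1152\,c_0^2}\Big)\le\delta_0$$
for small enough $c_0$. The regret therefore exceeds $\varepsilon$ with probability at least $2\delta_0$ under the prior, and hence on at least one problem in its support. ∎

#### A.2.4 Apply a Sparse Prior

Lemma 3 uses at most $\varepsilon_0/\varepsilon$ of the sets $B_j$. A second prior handles very large dimensions.

**Lemma 4.** *If $\varepsilon\le K^{-b}/12$ and $H\ge30\log(4K^b)$, then $n^*(\varepsilon,\delta_0)\ge cH/(I\varepsilon^2)$.*

*Proof.* Let $N'=\lfloor N_{\max}/K^r\rfloor$. Then $N'\ge e^{H/6}\ge(4K^b)^4$. Use $N=K^rN'$ sets, divided into groups of size $N'$ indexed by $u\in[K]^r$.

Independently in each group, *plant* a uniformly random index $j_u$ by setting $g_{j_u}=g[6\varepsilon\psi(u)]$. All other functions are zero. This is valid because $\sum_j|g_j|\le6\varepsilon K^r\le1/2$. Every function is at most $6\varepsilon$, and $g_{j_z}(z)=6\varepsilon$. By (6),
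$$\operatorname{Reg}(\pi)\ge2\varepsilon(1-X),\qquad X:=P_U(J\text{ is planted}).$$

Fix $u$. Let $P$ be the joint law of the indices, the data, the learner's output, and an independent test point. Let $P'$ be the same law with $g_{j_u}$ replaced by zero when generating the data. Under $P'$, the index $j_u$ is independent of $J$, so $P'(J=j_u)\le1/N'$.

Given the indices, (7) and $R_g\ge1/2$ bound the $\chi^2$-divergence for one observation by $72I\varepsilon^2$. If $n\le\log N'/(144I\varepsilon^2)$, then $\mathbb E_{P'}(dP/dP')^2\le\sqrt{N'}$. Cauchy–Schwarz now gives
$$P(J=j_u)\le(N')^{-1/4}\le\frac1{4K^b}.$$
Summing over $u$ yields $\mathbb EX\le1/4$. Regret at most $\varepsilon$ requires $X\ge1/2$, which has probability at most $1/2$ by Markov's inequality. ∎

#### A.2.5 Add the Confidence Term and Combine

Use the construction of Section A.2.2 with no context, one set $B_1$ of size $b$, and $g_1=\pm9\varepsilon$. By (6), the regrets of any policy on these two problems sum to $3\varepsilon$. A successful learner therefore distinguishes them with both error probabilities at most $\delta$.

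One observation has Kullback–Leibler divergence at most $C\rho^b\varepsilon^2$, since the two densities differ only when all of $B_1$ is available. The Bretagnolle–Huber inequality states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence $2\delta\ge\frac12\exp(-Cn\rho^b\varepsilon^2)$, and for $\delta\le1/16$,
$$n^*(\varepsilon,\delta)\ge\frac{c\log(1/\delta)}{\rho^b\varepsilon^2}.\tag{9}$$

For (ii), take $N=\min\{N_{\max},\lfloor\varepsilon_0/\varepsilon\rfloor\}$ in Lemma 3. Then $L\ge\frac13\min\{H,\log(2\varepsilon_0/\varepsilon)\}$, and the claim follows from (8) and (9).

For the lower bound in (i), take $c_0\le1/12$. If $H\ge30\log(4K^b)$, combine Lemma 4 with (8) and (9). Otherwise $H\le90b\log K$, while
$$\varepsilon_0/\varepsilon\ge K^b/\sqrt{b\log K}\ge K^{b/2}.$$
The minimum in (ii) is then at least $H/180$, which completes the proof. ∎

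### A.3 Proof of Proposition 1

We borrow the costly shortcut feature from the example of Rezvan et al. (2026) and let it compete with pure noise. Put $\bar N=n\rho^b/K^{b-1}$.

The label is uniform on $\{-1,1\}$. Features $1,\dots,b$ have unit cost and are uniform on $[K]$, independently of each other and of the label. Feature $b+1$ costs $b$ and agrees with $y$ with probability $1/2+1/(32\sqrt{\bar N})$, where the agreement event is independent of everything else. Any further features cost $b+1$.

The predictor outputs the shortcut if it was acquired, $-1$ if $S=[b]$, and $+1$ otherwise. It is a Bayes predictor at every feasible state. Any policy that does not begin with the shortcut has regret $1/(32\sqrt{\bar N})$, so it suffices to show that restoration rejects the shortcut with the stated probability.

**The counts.** For $z\in[K]^{b-1}$, consider the instances that have $[b-1]$ available and match $z$. Let $\bar y_z$ be their mean label. Let $N_z$ of them also have feature $b$ available, with mean label $\bar y'_z$.

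Since $\mathbb EN_z=\bar N\ge Cb\log K$, Chernoff bounds show that the following holds with probability at least $1/2$: every $N_z$ lies in $[1,2\bar N]$, and the shortcut is available in at least $\bar N/2$ instances. Condition on masks and noise features for which this occurs. The labels remain independent and uniform, and no fallback estimate enters the values below.

**The noise is overvalued.** Consider acquiring $1,\dots,b-1$ and then either stopping or acquiring $b$, whichever has the better estimate. The estimated accuracy of this policy is $(1+X)/2$, where
$$X=\sum_z\widehat P(z)\max\{\bar y_z,-\bar y'_z\}.$$
Here $\widehat P$ is the product of the estimated transitions, a probability vector fixed by the conditioning.

Khintchine's inequality gives
$$\mathbb E\max\{\bar y_z,-\bar y'_z\}=\tfrac12\,\mathbb E|\bar y_z+\bar y'_z|\ge(8N_z)^{-1/2},$$
and the second moment of this maximum is at most $2/N_z$. With $\Sigma=\sum_z\widehat P(z)N_z^{-1/2}\ge(2\bar N)^{-1/2}$, we obtain $\mathbb EX\ge\Sigma/\sqrt8$ and $\mathbb EX^2\le2\Sigma^2$. The Paley–Zygmund inequality holds for any variable with positive mean, so
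$$P\Big(X\ge\frac1{8\sqrt{\bar N}}\Big)\ge\frac1{64}.$$

**The shortcut is rejected.** Its estimated accuracy is an average of at least $\bar N/2$ agreement indicators. It is independent of $X$ and has variance at most $1/(2\bar N)$. By Cantelli's inequality, it is strictly below $1/2+1/(16\sqrt{\bar N})$ with probability at least $1/513$.

With probability at least $\frac12\cdot\frac1{64}\cdot\frac1{513}>10^{-5}$, the shortcut is therefore strictly suboptimal in the estimated Bellman problem. ∎
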